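# The Complementary Growth Rates of Slacks and Multipliers in Convex Polynomial and ℓₚ Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A.C. Williams proved that when a linear program and its dual are both feasible, each constraint has an unbounded slack or an unbounded multiplier, but not both. E.L. Peterson extended the weaker theorem of F.E. Clark to regular convex programs, and left open how far theorems of Williams' kind extend.

We settle this for convex polynomial programs and ℓₚ programs whose primal and Lagrangian dual are both feasible. Unless a constraint has a bounded slack or an identically zero multiplier, its largest slack and largest multiplier within $t$ of optimality grow like $t^{\alpha}$ and $t^{1-\alpha}$ as $t\to\infty$. We determine exactly which vectors of exponents occur with a given number of variables. For polynomials of degree at most $d$ in $k$ variables, $1/\alpha$ is a product of at most $k$ even integers not exceeding $d$, and every such product occurs. For even $d$, an unbounded slack therefore grows at least like $t^{1/d^k}$ and an unbounded multiplier at least like $t^{1/2}$. Both bounds are sharp.

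For arbitrary finite convex functions, again with both problems feasible, we determine which sets of slacks and multipliers can be unbounded. Even with $C^\infty$ data, all but one of the pairs can be bounded on both sides.

## 1. Introduction

Clark [5] showed that two dual linear programs cannot both have nonempty bounded feasible solution sets. Williams [17] sharpened this to a statement about each slack and its multiplier, and Avriel and Williams [3] obtained an analogue for posynomial programs. Peterson [11] carried Clark's theorem over to convex programs satisfying a weak regularity condition. In his section 3.1 he anticipates stronger theorems for other special programming types, and notes that their extension to broad classes of convex programs had not been investigated. The later extensions of Clark's theorem known to us [6, 7, 1] concern the feasible solution sets as wholes.

Williams' statement fails for the problem of minimizing $z^2$ subject to $z\ge0$, where the slack and the multiplier are both unbounded. Within $t$ of optimality, however, both have size $\sqrt t$. If $z^2$ is replaced by $z$, their sizes are $t$ and $1$. We therefore ask how the growth $t$ can be divided between a slack and its multiplier. Section 2 gives the complete answer for a class containing all linear, convex quadratic, ℓₚ and convex polynomial programs. Section 3 shows what remains without a growth hypothesis.

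Several ingredients have precedents.

- The bounds in Theorem 1 on the product of the two sizes adapt the classical inequality for complementary Young functions. They have close counterparts for conic programs in Freund [8], and coordinatewise for linear programs in [2].
- The discarding of constraints at the start of Theorem 2 follows the reduction of degenerate programs in [12]. Caron and Obuchowska [4] used a sequence of linear programs to decide boundedness of convex quadratically constrained programs.
- Theorem 3 transfers to infinity an argument used locally by Schulz [15].
- Our extremal examples are branching versions of Khachiyan's chain of squarings. See [10] for that chain and for hierarchies of large variables in semidefinite programs.

The closest work on exponents concerns error bounds for convex quadratic [16] and convex polynomial [9] systems. It bounds the distance to a solution set in terms of the residual. For polynomial data, the existence of some rational growth exponent also follows from semialgebraic geometry. Our contribution is the exact determination of the exponents, jointly for all constraints and for every number of variables.

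We use the terminology of [13], and $E_k$ is $k$-dimensional Euclidean space. We write $f\asymp g$ when $f/g$ lies between two positive constants for all large $t$.

## 2. The Main Result

Let $G_0,\dots,G_m$ be finite convex functions on $E_k$, where $m\ge1$, and let $I=\{1,\dots,m\}$.

**PROBLEM 𝒜.** With $S=\{z\mid G_i(z)\le0,\ i\in I\}$, find $\varphi=\inf_S G_0$.

**PROBLEM ℬ.** With
$$L(\lambda)=\inf_z\Big[G_0(z)+\sum_I\lambda_iG_i(z)\Big],\qquad T=\{\lambda\ge0\mid L(\lambda)>-\infty\},$$
find $\psi=\sup_T L$.

We assume throughout that $S$ and $T$ are nonempty, so that $\varphi$ and $\psi$ are finite. For $t>0$ and $j\in I$, put
$$S_t=\{z\in S\mid G_0(z)\le\varphi+t\},\qquad T_t=\{\lambda\in T\mid L(\lambda)\ge\psi-t\},$$
$$s_j(t)=\sup_{z\in S_t}[-G_j(z)],\qquad \mu_j(t)=\sup_{\lambda\in T_t}\lambda_j .$$
The slack $-G_j$ is bounded on $S$ exactly when $s_j$ is a bounded function. The multiplier $\lambda_j$ is bounded on $T$ exactly when $\mu_j$ is.

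A finite convex function is *faithfully convex* [14] if, whenever it is affine on a segment, it is affine on the whole line through that segment. Analytic convex functions have this property.

**DEFINITION.** Let $\Pi\subseteq(1,\infty)$. A faithfully convex function $G$ has *power type* $\Pi$ if
$$C^{-1}\sum_a|w_a(z)|^{p_a}-C\ \le\ G(z)+\ell(z)\ \le\ C\sum_a|w_a(z)|^{p_a}+C\quad\text{for all }z. \tag{1}$$
Here $C\ge1$ is a constant, $\ell$ and the $w_a$ are linear forms, each $p_a$ lies in $\Pi$, and the sum is finite and possibly empty.

**DEFINITION.** Constraint $j$ has *exponent* $\alpha\in(0,1]$ if $s_j(t)\asymp t^\alpha$. It has exponent $0$ if $s_j$ is bounded, and exponent $\infty$ if $s_j\equiv\infty$.

**Proposition.** *Let $\Pi\subseteq(1,\infty)$.*

*(a) If $G_0,\dots,G_m$ have power type $\Pi$, then every constraint has an exponent $\alpha_j$. If $0<\alpha_j\le1$, then*
$$s_j(t)\asymp t^{\alpha_j}\quad\text{and}\quad\mu_j(t)\asymp t^{1-\alpha_j}.$$
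*If $\alpha_j=0$, then $\mu_j(t)\ge ct$ for some $c>0$. If $\alpha_j=\infty$, then $\lambda_j=0$ throughout $T$.*

*(b) A vector in $([0,1]\cup\{\infty\})^m$ is the vector of exponents of such a program in $k$ variables if and only if*

- *(i) it has at most $k$ distinct nonzero entries, and*
- *(ii) for each entry $\alpha\in(0,1)$ there is a $p\in\Pi$ such that $p\alpha$ is either $1$ or another entry.*

*(c) Statements (a) and (b) also hold for the class of programs whose functions are convex polynomials of degree at most $d$, where $d\ge1$ and $\Pi$ is the set of even integers in $[2,d]$.*

Appendix A contains the proof. It computes the exponents by a sequence of linear programs involving only the forms and powers in (1). In particular, the exponents do not change when constants are added to the constraints, as long as $S$ stays nonempty.

By (i) and (ii), the finite positive exponents possible in $k$ variables are exactly the numbers
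$$\frac1{p_1p_2\cdots p_r},\qquad 0\le r\le k,\quad p_1,\dots,p_r\in\Pi .$$
This specializes as follows.

*Linear programming.* Here $\Pi$ is empty, so the exponents are $0$, $1$ and $\infty$. Exactly one member of each pair is unbounded, which is Williams' theorem.

*Convex quadratic programming.* With quadratic constraints, the exponents are $0$, $\infty$ and $1,\frac12,\dots,2^{-k}$. With linear constraints, Theorem 2 leaves only $0,\frac12,1,\infty$.

*ℓₚ programming.* A function of the form $\sum_a p_a^{-1}|w_a(z)-b_a|^{p_a}$ plus an affine function, with all $p_a>1$, is faithfully convex and satisfies (1). The examples proving (b) are of this form after rescaling the $w_a$. Hence the classification is exact for these programs too.

*Convex polynomial programming.* Exponents such as $\frac13$ and $\frac23$ never occur, whatever the degree and dimension. We also obtain the following lower bounds.

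**Corollary.** *Let $G_0,\dots,G_m$ be convex polynomials in $k$ variables of degree at most $d$, with $d\ge2$ even. There is a $c>0$ such that, for large $t$, every slack unbounded on $S$ has $s_j(t)\ge ct^{1/d^k}$, and every multiplier unbounded on $T$ has $\mu_j(t)\ge ct^{1/2}$. Neither power of $t$ can be increased for this class of programs.*

Indeed, a nonzero exponent is at least $d^{-k}$. An unbounded multiplier requires $\alpha_j<1$, and hence $\alpha_j\le\frac12$. The exponent vectors $(d^{-1},\dots,d^{-k})$ and $(\frac12)$ give sharpness.

## 3. Other Classes and Formulations

We now drop the growth hypothesis and ask only which variables are unbounded. In each subsection we prove the necessity of the stated condition. Appendix B proves its sufficiency.

### 3.1. The Ordinary Lagrangian Formulation

Let the $G_i$ be arbitrary finite convex functions. Let $P\subseteq I$ index the slacks unbounded on $S$, and let $Q\subseteq I$ index the multipliers unbounded on $T$. Then

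> a pair $(P,Q)$ occurs if and only if $P=I$ or $Q\not\subseteq P$.

If some point satisfies all constraints strictly, Theorem 1 gives $P\cup Q=I$, which implies the condition. Otherwise, Theorem 21.1 of [13] supplies a nonzero $\nu\ge0$ with $\sum\nu_iG_i\ge0$ everywhere. If $\nu_j>0$, then $G_j$ vanishes on $S$. Also $T+\tau\nu\subseteq T$ for all $\tau\ge0$. Hence $j\in Q\setminus P$.

Thus at least one of the $m$ pairs has an unbounded member. By Theorem 1, all $m$ pairs do when the data are analytic. By Counterexample 1, only one is guaranteed when the data are $C^\infty$.

### 3.2. The Geometric Programming Formulation

In the formulation of [11, section 2], take the cone to be the nonnegative orthant of $E_m$. Thus $g$ is closed proper convex with domain $\mathcal C$, its conjugate has domain $\mathcal D$, and the feasible solution sets are
$$\{x\in\mathcal C\mid x\ge0\}\quad\text{and}\quad\{y\in\mathcal D\mid y\ge0\}.$$
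Assume that both are nonempty, and let $P$ and $Q$ index their respective unbounded coordinates. Then

> a pair $(P,Q)$ occurs if and only if $P\cup Q=I$ or neither set contains the other.

We use Lemma 3 of [11]: if $\langle v,\cdot\rangle$ is bounded above on $\mathcal C$, then $\mathcal D+\tau v\subseteq\mathcal D$ for all $\tau\ge0$.

Suppose that $\mathcal C$ contains a strictly positive vector and that $j\notin P$. The problem of maximizing $x_j$ over $x\in\mathcal C$, $x\ge0$ has a Kuhn–Tucker vector $y\ge0$ [13, Theorem 28.2]. Then $\langle e_j+y,\cdot\rangle$ is bounded above on $\mathcal C$, so $j\in Q$. Hence $P\cup Q=I$.

If $\mathcal C$ contains no strictly positive vector, separation gives a nonzero $v\ge0$ with $\langle v,\cdot\rangle\le0$ on $\mathcal C$. Any $j$ with $v_j>0$ lies in $Q\setminus P$. The same two arguments apply to $\mathcal D$, and necessity follows.

For $m\ge2$, the guaranteed number of pairs with an unbounded member is therefore exactly two in this formulation.

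## Appendix A

We prove three theorems and then deduce the proposition. The first reduces the study of multipliers to that of slacks.

**Theorem 1.** *Suppose that $G_0,\dots,G_m$ are faithfully convex, or that some point satisfies all constraints strictly. Then, for $j\in I$ and $t>0$,*
$$\frac{t}{s_j(t)}\le\mu_j(t)\le\frac{2t}{s_j(t)},$$
*where $t/0=\infty$ and $t/\infty=0$.*

**Proof.** A feasible program with finite convex functions on $E_k$ has no duality gap if all its functions are faithfully convex [14], or if it has a strictly feasible point [13, Theorem 28.2]. We may thus assume $\varphi=\psi=0$. For $z\in S_t$ and $\lambda\in T_t$,
$$-t\le L(\lambda)\le t+\lambda_jG_j(z).$$
This gives the upper bound.

For the lower bound, assume $s_j(t)<\infty$ and take $s>s_j(t)$ and $0<\nu<t/s$. It suffices to show $\mu_j(t)\ge\nu$. Choose $\lambda^0\in T$ with $L(\lambda^0)>-t$. We are done unless $\lambda^0_j<\nu$.

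Let $z$ satisfy all constraints except possibly the $j$th, and put $u=-G_j(z)$.

- If $u<0$, then $G_0(z)-\nu u\ge G_0(z)-\lambda^0_ju\ge L(\lambda^0)$.
- If $0\le u\le s$, then $z\in S$, so $G_0(z)-\nu u\ge-\nu s$.
- If $u>s$, take $z'\in S$. The point $(s/u)z+(1-s/u)z'$ is feasible with $j$th slack at least $s$, so its objective value exceeds $t$. Using convexity and letting $G_0(z')\to0$ gives $G_0(z)\ge tu/s$. Hence $G_0(z)-\nu u\ge0$.

The infimum of $G_0+\nu G_j$ subject to the other constraints therefore exceeds $-t$. This auxiliary program is feasible and inherits the hypothesis of the theorem, so it has no duality gap. Consequently there is a $\lambda\ge0$ with $\lambda_j=\nu$ and $L(\lambda)>-t$. q.e.d.

The next theorem is the main step. Fix a representation (1) for each $G_i$, with linear part $\ell_i$, terms $a\in A_i$, and a common constant $C$. The sets $A_i$ are taken disjoint.

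**Theorem 2.** *If $G_0,\dots,G_m$ have power type $\Pi$, then every constraint has an exponent $\alpha_j$, and at most $k$ distinct exponents are nonzero. With $\alpha_0=1$, each $\alpha_j\in(0,1)$ equals $\alpha_i/p_a$ for some $i\in I\cup\{0\}$ and some $a\in A_i$.*

**Proof.** We begin with two lemmas. The second is a special case of Hoffman's error bound.

**Lemma 1.** *If $w_a(v)=0$ for all $a\in A_i$, then $G_i(z+v)=G_i(z)-\ell_i(v)$ for all $z$.*

**Proof.** By (1), the convex function $G_i+\ell_i$ is bounded on each line parallel to $v$. It is therefore constant there. q.e.d.

**Lemma 2.** *Suppose that finitely many homogeneous linear conditions $\ell(v)\ge0$ and $w(v)=0$ define a vector space $V$. Then, for some constant $c$ and all $z$,*
$$\operatorname{dist}(z,V)\le c\Big[\sum_\ell\max\{0,-\ell(z)\}+\sum_w|w(z)|\Big].$$

**Proof.** All the forms vanish on $V$, so we may take $z\in V^\perp$. There the bracket is continuous, positively homogeneous, and positive on the unit sphere. q.e.d.

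*Discarding the constraints of exponent $\infty$.* Start with $J=I$, and consider the cone
$$K(J)=\{v\mid \ell_i(v)\ge0\text{ and }w_a(v)=0\text{ for all }i\in J\cup\{0\},\ a\in A_i\}.$$
We maintain the property that the program with constraints $J$ has the original infimum $\varphi$ and the original functions $s_i$, $i\in J$. Since $\varphi$ is finite, Lemma 1 shows that $\ell_0$ vanishes on $K(J)$.

Suppose that some $v\in K(J)$ has $\ell_i(v)>0$ for some $i\in J$. Remove all such $i$ from $J$. By Lemma 1, moving along $v$ sends the removed functions to $-\infty$ and leaves the objective and the retained functions unchanged. The removed constraints thus have exponent $\infty$, and the property is preserved.

When no further removal is possible, all the defining forms vanish on $K(J)$. It is then a vector space, which we call $V_0$. If anything was removed, $V_0$ contains the last $v$ used, so $\dim V_0\ge1$. From now on we consider only the program with constraints $J$.

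*Labelling the other constraints.* We assign labels $\beta_i$ to the functions in decreasing order. When $G_i$ receives a positive label, each term $a\in A_i$ receives the *level* $\theta_a=\beta_i/p_a$. Initially the objective has the label $\beta_0=1$, the set of unlabelled constraints is $U_0=J$, and $\gamma_1=1$.

At step $r=1,2,\dots$, let $H_r$ consist of the terms that have no level yet or have a level below $\gamma_r$. Put
$$K_r=\{v\mid\ell_i(v)\ge0\ (i\in U_{r-1}),\ \ w_a(v)=0\ (a\in H_r)\}.$$
Let $V_r$ be the span of $K_r$, and choose $v_r\in\operatorname{ri}K_r$. Give the label $\gamma_r$ to each $i\in U_{r-1}$ with $\ell_i(v_r)>0$, and let $U_r$ be the rest of $U_{r-1}$.

Let $\gamma_{r+1}$ be the largest level assigned so far that lies below $\gamma_r$. If there is none, put $R=r$ and $\gamma_{R+1}=0$, give the label $0$ to the members of $U_R$, and stop. The process stops because $\gamma_2>\gamma_3>\cdots$ are levels of distinct terms.

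For $i\in U_r$, the form $\ell_i$ is nonnegative on $K_r$ and zero at a relative interior point, so it vanishes on $V_r$. Moreover,
$$V_r=\{v\mid\ell_i(v)\ge0\ (i\in U_r),\ \ w_a(v)=0\ (a\in H_r)\}\qquad(r\ge1). \tag{2}$$
Indeed, if $v$ belongs to the right side, then $v+Mv_r\in K_r$ for large $M$, so $v\in V_r$.

Since $H_{r+1}\subseteq H_r$, we have $V_0\subseteq V_1\subseteq\dots\subseteq V_R$. If constraint $i$ is labelled $\gamma_r>0$, then $\ell_i$ vanishes on $V_{r-1}$ but not on $V_r$. Hence the constraints carry at most $k-\dim V_0$ distinct positive labels. Also, each label in $(0,1)$ is a level $\beta_i/p_a$. It remains to prove that the labels are the exponents.

Fix $p>1$ no larger than any $p_a$. Below, $t\ge1$, and $c$ denotes constants independent of $t$, $z$ and $\varepsilon$.

*The upper bounds.* For $z\in S_t$, (1) gives
$$0\le\sum_{A_i}|w_a(z)|^{p_a}\le C[\ell_i(z)+C]\quad(i\in J),\qquad 0\le\sum_{A_0}|w_a(z)|^{p_a}\le C[\ell_0(z)+ct]. \tag{3}$$
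We claim that
$$\operatorname{dist}(z,V_r)\le c\,t^{\gamma_{r+1}}\qquad(z\in S_t,\ 0\le r\le R). \tag{4}$$
Write $\delta=\operatorname{dist}(z,V_r)$ and $\tau=t^{\gamma_{r+1}}\ge1$. Since $p>1$, it suffices to prove
$$\delta\le c\,[\tau+(\delta+\tau)^{1/p}]. \tag{5}$$

For $r=0$ we have $\tau=t$. Every $\ell_i$ vanishes on $V_0$, so $|\ell_i(z)|\le c\delta$. By (3), $-\ell_i(z)\le ct$ and $|w_a(z)|\le c(\delta+t)^{1/p}$ for all $i$ and $a$. Lemma 2 gives (5).

Now let $r\ge1$ and assume (4) for smaller indices. If $G_i$ has label $\gamma_q$ with $q\le r$, then $\ell_i$ vanishes on $V_{q-1}$. This includes the objective, with $q=1$. Thus $|\ell_i(z)|\le ct^{\beta_i}$, and (3) gives $|w_a(z)|\le ct^{\theta_a}$ for $a\in A_i$. If such a term lies in $H_r$, its level is below $\gamma_r$ and hence at most $\gamma_{r+1}$. So $|w_a(z)|\le c\tau$.

If instead $i\in U_r$, then $|\ell_i(z)|\le c\delta$. By (3), $-\ell_i(z)\le C$ and $|w_a(z)|\le c(\delta+1)^{1/p}$ for $a\in A_i$. Lemma 2, applied to (2), now gives (5) and proves the claim.

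A constraint with label $\gamma_q$, where $1\le q\le R+1$, has $\ell_i=0$ on $V_{q-1}$. By (1) and (4),
$$-G_i(z)\le\ell_i(z)+C\le ct^{\beta_i}\qquad(z\in S_t).$$

*The lower bounds.* Fix a feasible point $z^0$. For $0<\varepsilon\le1$, put
$$y=\varepsilon\sum_{r=1}^R t^{\gamma_r}v_r .$$
If $i\in U_R$, then $\ell_i$ and all $w_a$, $a\in A_i$, vanish at every $v_r$. Lemma 1 gives $G_i(z^0+y)=G_i(z^0)\le0$.

Let $G_i$ have a positive label and let $a\in A_i$. Whenever $\gamma_r>\theta_a$, the term $a$ belongs to $H_r$, so $w_a(v_r)=0$. Hence $|w_a(z^0+y)|\le c(\varepsilon t^{\theta_a}+1)$, and (1) yields
$$G_i(z^0+y)\le-\ell_i(y)+c\,\varepsilon^pt^{\beta_i}+c. \tag{6}$$
For the objective, $|\ell_0(y)|\le c\varepsilon t$. For a constraint labelled at step $q$, we have $\ell_i(v_r)=0$ for $r<q$ and $\ell_i(v_q)>0$. Therefore
$$\ell_i(y)=\varepsilon t^{\beta_i}[\ell_i(v_q)+o(1)]\qquad(t\to\infty).$$

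Since $p>1$, we can fix $\varepsilon$ so small that, for all large $t$, (6) gives $G_0(z^0+y)\le\varphi+t$ and
$$G_i(z^0+y)\le-\tfrac12\varepsilon\,\ell_i(v_q)\,t^{\beta_i}$$
for every positively labelled constraint. Thus $z^0+y\in S_t$, and its slacks match the upper bounds. q.e.d.

The last theorem brings polynomials within the scope of Theorem 2.

**Theorem 3.** *A convex polynomial $G$ of degree at most $d$ has power type $\Pi$, where $\Pi$ is the set of even integers in $[2,d]$.*

**Proof.** Convex polynomials are faithfully convex. Subtract from $G$ its tangent affine function at $0$, obtaining a convex polynomial $F\ge0$ with $F(0)=0$. For each $v$, the polynomial $u\mapsto F(uv)$ is zero or has even positive degree. Let $e(v)$ be its degree, with $e(v)=0$ in the first case. Because
$$0\le F(u(v+v'))\le\tfrac12F(2uv)+\tfrac12F(2uv'),$$
each set $M_e=\{v\mid e(v)\le e\}$ is a vector space.

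A finite convex function constant on one line is constant on all parallel lines [13, Theorem 8.6]. We may therefore factor out $M_0$ and assume $M_0=\{0\}$. If no dimensions remain, $G$ is affine and we are done.

Write $M_e=M_{e-2}\oplus W_e$ for even $e\ge2$. Choose a basis $b_1,\dots,b_n$ made up of bases of the $W_e$. Let $w_a$ be the coordinate forms, put $p_a=e(b_a)$, and set $N(z)=\sum_a|w_a(z)|^{p_a}$. Convexity gives the upper bound
$$F(z)\le\frac1n\sum_aF(n\,w_a(z)b_a)\le c\,[N(z)+1]. \tag{7}$$

Let $\Delta_\tau$ multiply coordinate $a$ by $\tau^{1/p_a}$, so that $N(\Delta_\tau z)=\tau N(z)$. Grouping monomials by weighted degree gives a finite sum
$$\tau^{-1}F(\Delta_\tau z)=\sum_\rho\tau^{\rho-1}F_\rho(z).$$
By (7), this stays bounded as $\tau\to\infty$ for each $z$, so $F_\rho=0$ for $\rho>1$. It therefore converges to $F_1$ uniformly on compact sets, and $F_1$ is a nonnegative convex polynomial.

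The zero set of $F_1$ is convex and contains $0$. A polynomial vanishing on a convex set vanishes on its affine hull, so this zero set is a vector space. It is invariant under $\Delta_2$, and hence is the sum of its intersections with the eigenspaces $W_e$. But a nonzero $v\in W_e$ has $e(v)=e$, so
$$F_1(v)=\lim_{\tau\to\infty}\tau^{-1}F(\tau^{1/e}v)>0.$$
Thus $F_1$ vanishes only at $0$, and has a positive minimum $2\eta$ on $\{N=1\}$. Uniform convergence gives $F(z)\ge\eta N(z)$ whenever $N(z)$ is large. Since $F\ge0$, the lower bound in (1) follows. q.e.d.

We can now prove the proposition. Theorems 1 and 2 give (a) and the necessity in (b).

For sufficiency, let $(\alpha_1,\dots,\alpha_m)$ satisfy (i) and (ii). Use one variable $z_\alpha$ for each distinct nonzero entry $\alpha$, leaving any remaining variables unused. For each $\alpha\in(0,1)$ among these, choose $p_\alpha\in\Pi$ as in (ii). For $0<\beta\le1$, put
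$$N_\beta(z)=\sum_{\alpha:\ p_\alpha\alpha=\beta}|z_\alpha|^{p_\alpha}.$$
Let $G_0=z_1+N_1$, omitting $z_1$ if $1$ is not an entry, and let
$$G_j=\begin{cases}-1&\text{if }\alpha_j=0,\\ N_{\alpha_j}-z_{\alpha_j}&\text{if }0<\alpha_j<1,\\ -z_{\alpha_j}&\text{if }\alpha_j\in\{1,\infty\}.\end{cases}$$

The origin is feasible and all $z_\alpha$ are nonnegative on $S$, so $\varphi=0$. If some $\alpha_j=1$, the $j$th unit vector lies in $T$. Otherwise $0\in T$.

On $S_t$, descending induction on the finite entries gives $z_\alpha\le t^\alpha$. Hence $s_j(t)\le t^{\alpha_j}$ when $0<\alpha_j\le1$. For the reverse bound, choose $0<\varepsilon\le\frac12$ with $\sum_\alpha\varepsilon^{p_\alpha}\le\varepsilon/2$. The point with $z_\alpha=\varepsilon t^\alpha$ for finite $\alpha$, and with $z_\infty\ge0$ arbitrary, lies in $S_t$. Its $j$th slack is at least $\varepsilon t^{\alpha_j}/2$ when $0<\alpha_j\le1$, and is arbitrarily large when $\alpha_j=\infty$. This proves (b).

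When the $p_\alpha$ are even integers not exceeding $d$, these functions are convex polynomials of degree at most $d$. Together with Theorem 3, this proves (c). q.e.d.

## Appendix B

These counterexamples show that the conditions in section 3 cannot be strengthened.

**Counterexample 1.** Let $P,Q\subseteq I$ satisfy $P=I$ or $Q\not\subseteq P$. Put $\chi(u)=\int_0^ue^{-1/v}\,dv$ for $u>0$ and $\chi(u)=0$ otherwise. Define
$$F(x,y)=\chi\big(\sqrt{x^2+y^2}-x\big).$$
Since $\chi$ is convex and nondecreasing, $F$ is convex. It is nonnegative, vanishes exactly when $y=0$ and $x\ge0$, and tends to $0$ as $x\to+\infty$ with $y$ fixed.

The function $F$ is also $C^\infty$. Only the origin needs checking. Near it, the inner function is at most twice the radius, and each of its derivatives is bounded by a negative power of the radius. All derivatives of $\chi$ vanish to infinite order at $0$, so all derivatives of $F$ tend to $0$.

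In the variables $(x,y,\zeta)$, let $G_0=\sqrt{1+y^2}+\zeta^2$ and
$$G_j=\begin{cases}F(x,y)&j\in Q\setminus P,\\ -x&j\in P\setminus Q,\\ -\zeta&j\in P\cap Q,\\ y-1&j\notin P\cup Q.\end{cases}$$
All points $(x,0,\zeta)$ with $x,\zeta\ge0$ are feasible, so the slacks indexed by $P$ are unbounded. If $P\ne I$, the constraint $F\le0$ is present. It forces $y=0$, and every slack outside $P$ is then constant on $S$.

Letting $x\to+\infty$ in the Lagrangian and then minimizing over $y$ and $\zeta$ shows that
$$T=\Big\{\lambda\ge0\ \Big|\ \lambda_j=0\ (j\in P\setminus Q),\ \sum_{j\notin P\cup Q}\lambda_j\le1\Big\}.$$
The unbounded multipliers are thus exactly those indexed by $Q$.

Here $\varphi=\psi=1$, and both values are attained. The direction $(1,0,0)$ is a recession direction of every constraint function, so problem 𝒜 is primal regular in the sense of [11]. Nevertheless, with $P=\emptyset$ and $Q=\{1\}$, only one of the $2m$ slacks and multipliers is unbounded.

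**Counterexample 2.** In the formulation of section 3.2, suppose first that $P\cup Q=I$. Take $g(x)=\sum_jg_j(x_j)$, where $g_j$ is $x_j^2/2$ for $j\in P\cap Q$, zero for $j\in P\setminus Q$, and the indicator function of $\{0\}$ for $j\in Q\setminus P$. This realizes $(P,Q)$.

Otherwise, choose $a\in P\setminus Q$ and $b\in Q\setminus P$, and put $B=I\setminus(P\cup Q)$. On the coordinates $\{a,b\}\cup B$, use the indicator function of the cone
$$x_a\ge0,\qquad x_b\le0,\qquad\|x_B\|^2\le-2x_ax_b .$$
Its conjugate is the indicator function of the polar cone
$$y_a\le0,\qquad y_b\ge0,\qquad\|y_B\|^2\le-2y_ay_b .$$
These cones meet the nonnegative orthant in the rays spanned by $e_a$ and $e_b$ respectively. Adding the preceding functions $g_j$ on the remaining coordinates realizes $(P,Q)$.

In both cases the two infima are zero and are attained at the origin, so there is no duality gap.
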